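\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,mathrsfs,esint}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ptwo}{\mathscr{P}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hneg}{\dot H^{-(d+1)/2}(\R^d)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Sliced Wasserstein metrics and negative Sobolev norms]{An elementary proof of the comparison between sliced Wasserstein metrics and a negative Sobolev norm}
\author{Claude}
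\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Park and Slep\v{c}ev proved that, under suitable density bounds, the sliced Wasserstein distance, its length metric, and the $\dot H^{-(d+1)/2}$ norm are comparable. Their proof rests on dynamic optimal transport. We give a short proof that uses none of that theory: the two transport estimates needed both come from integrating over the planar region between the graphs of two distribution functions. No constant is worsened, and log-concavity of the reference measure can be replaced by unimodality of its projections.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\subsection*{Notation}
\begin{itemize}
\item[] $\Ptwo(\R^d)$ -- Borel probability measures on $\R^d$ with finite second moment
\item[] $\hat\mu^\theta$ -- the image of $\mu$ under $x\mapsto x\cdot\theta$, where $\theta\in\Sph$
\item[] $W$, $SW$, $\ell_{SW}$ -- the quadratic Wasserstein, sliced, and sliced length metrics; see Section~\ref{ssec:setting}
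\item[] $\F_k\sigma(\xi)=(2\pi)^{-k/2}\int_{\R^k}e^{-ix\cdot\xi}\,d\sigma(x)$ -- the Fourier transform on $\R^k$
\item[] $E_w$ -- the $L^2$ distance with weight $1/w$ between projected distribution functions; see \eqref{def:E}
\end{itemize}

\section{Introduction}

The sliced Wasserstein distance of Rabin, Peyr\'e, Delon, and Bernot~\cite{RPDB} is assembled from transport problems on lines, each of which has an explicit solution. Its geometry was studied by Park and Slep\v{c}ev~\cite{PS}. They showed that it is not a length metric, and that nevertheless, near measures with suitably bounded densities, both it and the length metric it induces are comparable to a negative Sobolev norm~\cite[Theorem 5.2]{PS}. Here we derive all parts of that comparison theorem directly from the explicit solution on the line.

\subsection{Setting}\label{ssec:setting}
If $\mu,\nu\in\Ptwo(\R)$ have cumulative distribution functions (CDFs) $F,G$, their quadratic Wasserstein distance is given by the classical formula~\cite[Section 2]{BL}
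\begin{equation}\label{eq:quantile}
W^2(\mu,\nu)=\int_0^1|F^{-1}(u)-G^{-1}(u)|^2\,du,\qquad F^{-1}(u):=\min\{r:\,F(r)\geq u\}.
\end{equation}
For $d\geq2$ and $\mu,\nu\in\Ptwo(\R^d)$ we set, with the normalizations of~\cite{PS},
\[
SW^2(\mu,\nu)=\fint_{\Sph}W^2(\hat\mu^\theta,\hat\nu^\theta)\,d\theta,
\qquad
\|\mu-\nu\|_{\Hneg}^2=\int_{\R^d}\frac{|\F_d(\mu-\nu)(\xi)|^2}{|\xi|^{d+1}}\,d\xi .
\]
The length metric $\ell_{SW}(\mu,\nu)$ is the infimum of the lengths of absolutely continuous curves joining $\mu$ and $\nu$ in $(\Ptwo(\R^d),SW)$. Thus $SW\leq\ell_{SW}$, and $\ell_{SW}(\mu,\nu)\leq L$ if an $L$-Lipschitz curve on $[0,1]$ joins the two measures.

We call $w:\R\to[0,\infty)$ \emph{unimodal}, with mode $m\in\R$, if it is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. Constants and log-concave probability densities are unimodal. In quotients, $0/0=0$ and $c/0=\infty$ for $c>0$.

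\subsection{Summary of results}
The proof has two parts.
\smallskip

\emph{Comparison on the line.} Lemma~\ref{lem:1d} states that $\int(F-G)^2/w$ is at least $W^2$ if both densities lie above $w$, and at most $W^2$ if both lie below a unimodal $w$. It is proved from \eqref{eq:quantile} by Tonelli's theorem and the Cauchy--Schwarz inequality.
\smallskip

\emph{Comparison in $\R^d$.} The first inequality bounds the length of the segment joining two measures (Lemma~\ref{lem:length}). The second bounds $SW$ from below. Together with Plancherel's theorem, they give Theorem~\ref{thm:main}. This is the theorem of Park and Slep\v{c}ev, with a larger class of reference measures in its first part.

\subsection{Related works}
Comparisons between $W$ and $\dot H^{-1}$ are due to Loeper~\cite{Loe} and Peyre~\cite{Pey}. The proof in~\cite{PS}, the only earlier proof of the sliced theorem that we know, carries out Peyre's argument in each projection. It uses the Benamou--Brenier formula, the description of the speed of a Wasserstein curve as a weighted $\dot H^{-1}$ norm, and duality for these norms. It also needs a density bound along displacement interpolations~\cite[Lemma 5.1]{PS}, obtained from the Jacobian equation of the optimal map. Lemma~\ref{lem:1d} replaces all of these.

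We keep three ideas from that proof. The use of linear interpolation, bounded below by a multiple of one endpoint, is Peyre's. The localization away from $\partial\Omega$ is Park and Slep\v{c}ev's. The identity \eqref{eq:plancherel} is a case of the Reshetnyak formula for the Radon transform; see~\cite{Sha}.

Integrating over the region between two CDFs is the classical way to prove $W_1=\int|F-G|$. The closest precedent for our use of it is due to Jourdain~\cite[Lemma 2.1 and Proposition 1.4]{Jou}. He wrote $W^2$ as a double integral of CDFs and deduced that $W^2\leq4\int(F-G)^2/f$ when $\mu$ has a positive density $f$. Using his bound in Lemma~\ref{lem:length} would double the constant there. Part (i) of Lemma~\ref{lem:1d}, and part (ii) for constant or log-concave $w$, also follow from the dynamic arguments of~\cite{Loe,Pey,PS}. To our knowledge, the proof below and the unimodal case are new. For recent comparisons of $SW$ with the Wasserstein distance on $\R^d$, which we do not treat, see Niles-Weed and Shkrob~\cite{NWS} and Zighem~\cite{Zig}.

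\section{Comparison on the line}\label{sec:line}

In this section we prove the two transport estimates. The point is that the vertical distances from a point between two CDFs to their graphs are the masses of the two horizontal segments that join it to the graphs.

\begin{lemma}[$W$ and weighted distances between CDFs]\label{lem:1d}
Let $\mu,\nu\in\Ptwo(\R)$ have densities $f,g$ and CDFs $F,G$, and let $w:\R\to[0,\infty)$ be measurable.
\begin{enumerate}
\item[(i)] If $f,g\geq w$ a.e., then $\displaystyle W^2(\mu,\nu)\leq\int_\R\frac{(F-G)^2}{w}\,dr$.
\item[(ii)] If $f,g\leq w$ a.e.\ and $w$ is unimodal, then $\displaystyle W^2(\mu,\nu)\geq\int_\R\frac{(F-G)^2}{w}\,dr$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\min\{F,G\}$ and $U=\max\{F,G\}$, and consider the region
\[
D=\{(r,u)\in\R\times(0,1):\;L(r)<u\leq U(r)\}.
\]
Its horizontal section at height $u$ is $[x_u,y_u)$, where $x_u\leq y_u$ are the numbers $F^{-1}(u),G^{-1}(u)$ in increasing order. By \eqref{eq:quantile}, $W^2(\mu,\nu)=\int_0^1(y_u-x_u)^2\,du$.

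For $(r,u)\in D$ put $p=U(r)-u$ and $q=u-L(r)$. On each vertical section,
\begin{equation}\label{eq:vertical}
(F(r)-G(r))^2=\int_{L(r)}^{U(r)}(p+q)\,du=\int_{L(r)}^{U(r)}2p\,du=\int_{L(r)}^{U(r)}2q\,du.
\end{equation}
On a horizontal section with $F^{-1}(u)<G^{-1}(u)$ we have $G(r)<u\leq F(r)$ and $F(x_u)=G(y_u)=u$, so
\begin{equation}\label{eq:horizontal}
p=\int_{x_u}^r f,\qquad q=\int_r^{y_u}g.
\end{equation}
On the other sections \eqref{eq:horizontal} holds with $f$ and $g$ exchanged.
\smallskip

(i) We may assume $w>0$ a.e.\ on $\{F\neq G\}$, since otherwise the integral is infinite. This set contains every $[x_u,y_u)$. By \eqref{eq:horizontal}, $p+q\geq\int_{x_u}^{y_u}w$. Hence \eqref{eq:vertical}, Tonelli's theorem, and the Cauchy--Schwarz inequality give
\[
\int_\R\frac{(F-G)^2}{w}\,dr=\iint_D\frac{p+q}{w(r)}\,dr\,du
\geq\int_0^1\Big(\int_{x_u}^{y_u}w\Big)\Big(\int_{x_u}^{y_u}\frac1w\Big)\,du
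\geq\int_0^1(y_u-x_u)^2\,du.
\]

(ii) Let $m$ be a mode of $w$. By \eqref{eq:horizontal},
\[
p\leq w(r)(r-x_u)\ \text{ if }r<m,\qquad q\leq w(r)(y_u-r)\ \text{ if }r>m.
\]
In \eqref{eq:vertical}, use the integral of $2p$ when $r<m$ and that of $2q$ when $r>m$. If $z_u$ denotes the point of $[x_u,y_u]$ nearest to $m$, Tonelli's theorem gives
\begin{align*}
\int_\R\frac{(F-G)^2}{w}\,dr
&\leq\int_0^1\Big(\int_{x_u}^{z_u}2(r-x_u)\,dr+\int_{z_u}^{y_u}2(y_u-r)\,dr\Big)\,du\\
&=\int_0^1\big((z_u-x_u)^2+(y_u-z_u)^2\big)\,du\leq\int_0^1(y_u-x_u)^2\,du.\qedhere
\end{align*}
\end{proof}

\section{Comparison of the sliced metrics with the negative Sobolev norm}\label{sec:main}

We now apply Lemma~\ref{lem:1d} in each direction. Given $\mu,\nu\in\Ptwo(\R^d)$, let $F^\theta,G^\theta$ be the CDFs of $\hat\mu^\theta,\hat\nu^\theta$. For a nonnegative weight $w=w^\theta(r)$, define $E_w\in[0,\infty]$ by
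\begin{equation}\label{def:E}
E_w^2=\fint_{\Sph}\int_\R\frac{(F^\theta(r)-G^\theta(r))^2}{w^\theta(r)}\,dr\,d\theta.
\end{equation}
Densities of projections are taken jointly measurable in $(\theta,r)$.

\begin{lemma}[Length of a segment]\label{lem:length}
If $\hat\mu^\theta,\hat\nu^\theta$ have densities $f^\theta,g^\theta$ for a.e.\ $\theta$, then $\ell_{SW}(\mu,\nu)\leq2E_f$.
\end{lemma}

\begin{proof}
Assume $E_f<\infty$, and let $\mu_t=t^2\mu+(1-t^2)\nu$ for $t\in[0,1]$. For $0<s<t\leq1$, the densities of $\hat\mu_s^\theta$ and $\hat\mu_t^\theta$ are both at least $s^2f^\theta$, and their CDFs differ by $(t^2-s^2)(F^\theta-G^\theta)$. By Lemma~\ref{lem:1d}(i),
\[
SW(\mu_s,\mu_t)\leq\frac{t^2-s^2}{s}\,E_f=\Big(1+\frac ts\Big)(t-s)E_f.
\]
Summing this bound over the partition $t_k=s(t/s)^{k/n}$, $0\leq k\leq n$, replaces the factor $1+t/s$ by $1+(t/s)^{1/n}$. Letting $n\to\infty$, we get $SW(\mu_s,\mu_t)\leq2(t-s)E_f$.

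Leaving the common part $(1-s^2)\nu$ in place shows that $SW(\mu_0,\mu_s)\leq s\,SW(\mu,\nu)$. So the curve is continuous at $0$, and hence $2E_f$-Lipschitz on $[0,1]$.
\end{proof}

\begin{theorem}[{Comparison theorem; cf.~\cite[Theorem 5.2]{PS}}]\label{thm:main}
Suppose $\mu,\nu,\lambda\in\Ptwo(\R^d)$ and $0<a\leq b<\infty$ satisfy
\begin{equation}\label{cond}
a\hat\lambda^\theta\leq\hat\mu^\theta\leq b\hat\lambda^\theta,\qquad\hat\nu^\theta\leq b\hat\lambda^\theta\qquad\text{for a.e. }\theta\in\Sph.
\end{equation}
Write $\rho^\theta$ for the density of $\hat\lambda^\theta$ when it exists.
\begin{enumerate}
\item[(i)] If $\lambda$ is log-concave, or if $\hat\lambda^\theta$ has a unimodal density for a.e.\ $\theta$, then
\begin{equation}\label{eq:length-sw}
\ell_{SW}(\mu,\nu)\leq2\sqrt{\frac ba}\,SW(\mu,\nu).
\end{equation}
\item[(ii)] If $\lambda$ is absolutely continuous and $C_\lambda:=\esssup_{\theta,r}\rho^\theta(r)$ is finite, then
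\begin{equation}\label{eq:lower}
\frac{1}{\sqrt{bC_\lambda}}\,\|\mu-\nu\|_{\Hneg}\leq SW(\mu,\nu).
\end{equation}
If moreover $\lambda$ is the uniform probability measure on a bounded connected open set $\Omega$, and $\mu=\nu$ outside some $\tilde\Omega\subset\subset\Omega$, then
\begin{equation}\label{eq:upper}
SW(\mu,\nu)\leq\ell_{SW}(\mu,\nu)\leq\frac{C}{\sqrt a}\,\|\mu-\nu\|_{\Hneg},
\end{equation}
where $C$ depends only on $d$, $\Omega$, and $\dist(\tilde\Omega,\partial\Omega)$.
\end{enumerate}
When the set $\Omega$ in \textup{(ii)} is convex, \eqref{eq:length-sw}, \eqref{eq:lower}, and \eqref{eq:upper} all hold.
\end{theorem}

\begin{remark}\label{rmk:boundary}
In~\cite{PS} the boundary condition is written as $\mu=\nu$ on $\Omega\setminus\tilde\Omega$, and the proof treats $\mu,\nu$ as measures on $\Omega$. For such measures the two conditions are the same. Appendix~\ref{app}, which the proof does not use, shows that our wording loses nothing. For convex $\Omega$, \eqref{cond} forces both measures to be concentrated on $\Omega$. For nonconvex $\Omega$, \eqref{eq:upper} can fail if they are allowed to differ outside $\Omega$.
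\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1$^\circ$.} We prove \eqref{eq:length-sw}. Suppose $\rho^\theta$ is unimodal for a.e.\ $\theta$. By \eqref{cond}, the densities $f^\theta,g^\theta$ exist, with $f\geq a\rho$ and $f,g\leq b\rho$. Lemma~\ref{lem:length} and Lemma~\ref{lem:1d}(ii) with $w=b\rho^\theta$ give
\[
\ell_{SW}^2(\mu,\nu)\leq4E_f^2\leq\frac{4b}{a}E_{b\rho}^2\leq\frac{4b}{a}SW^2(\mu,\nu).
\]

The log-concave case reduces to this one. Projections of a log-concave measure are log-concave, and a log-concave probability measure on $\R$ is a point mass or has a log-concave density~\cite[Theorem 3.2]{Bor}. If $\supp\lambda$ contains two points $x\neq y$, then $\hat\lambda^\theta$ can be a point mass only for the null set of $\theta\perp x-y$. Otherwise \eqref{cond} gives $SW(\mu,\nu)=0$, so $\mu=\nu$.
\medskip

\noindent\emph{Step 2$^\circ$.} We prove \eqref{eq:lower}. The function $F^\theta-G^\theta$ is bounded and integrable, with derivative $\hat\mu^\theta-\hat\nu^\theta$. Therefore
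\[
i\zeta\,\F_1(F^\theta-G^\theta)(\zeta)=(2\pi)^{-1/2}\int_{\R^d}e^{-i\zeta x\cdot\theta}\,d(\mu-\nu)(x)=(2\pi)^{(d-1)/2}\F_d(\mu-\nu)(\zeta\theta).
\]
Plancherel's theorem and polar coordinates $\xi=\zeta\theta$ yield
\begin{equation}\label{eq:plancherel}
E_1^2=c_d\,\|\mu-\nu\|_{\Hneg}^2,\qquad c_d=\frac{2(2\pi)^{d-1}}{|\Sph|}.
\end{equation}
Here $c_d\geq1$, because $|\Sph|\leq2\pi^{d-1}$. Lemma~\ref{lem:1d}(ii) with the constant weight $w=bC_\lambda$ gives $E_1^2\leq bC_\lambda SW^2(\mu,\nu)$, and \eqref{eq:lower} follows.
\medskip

\noindent\emph{Step 3$^\circ$.} We prove \eqref{eq:upper}. Let $\alpha=\dist(\tilde\Omega,\partial\Omega)>0$. As $\Omega$ is bounded, connected, and open, $\{x\cdot\theta:x\in\Omega\}$ is an interval $(r_\theta^-,r_\theta^+)$ whose endpoints are continuous in $\theta$. Thus
\[
K=\{(\theta,r):\;r_\theta^-+\alpha\leq r\leq r_\theta^+-\alpha\}
\]
is compact. If $(\theta,r)\notin K$, one of the half-spaces $\{x\cdot\theta\leq r\}$, $\{x\cdot\theta>r\}$ misses $\tilde\Omega$, so $F^\theta(r)=G^\theta(r)$.

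If $(\theta,r)\in K$, the hyperplane $\{x\cdot\theta=r\}$ passes through the center of a ball contained in $\Omega$, and all nearby hyperplanes cut this ball in a disc of at least half its radius. Since $|\Omega|\rho^\theta(r)$ is the area of $\Omega\cap\{x\cdot\theta=r\}$, compactness gives $\rho\geq c$ on $K$ for some $c=c(d,\Omega,\alpha)>0$. By Lemma~\ref{lem:length}, the bound $f\geq a\rho$, and \eqref{eq:plancherel},
\[
\ell_{SW}^2(\mu,\nu)\leq4E_f^2\leq\frac{4}{ac}E_1^2=\frac{4c_d}{ac}\,\|\mu-\nu\|_{\Hneg}^2.
\]

Finally, if $\Omega$ is convex, then $\lambda$ is log-concave by the Brunn--Minkowski inequality, so (i) applies too.
\end{proof}

\begin{remark}[Unimodal projections]
Part (i) covers every rotation-invariant $\lambda\in\Ptwo(\R^d)$, $d\geq3$, with no atom at the origin. Indeed, the uniform measure on a sphere of radius $R$ projects to a density proportional to $(R^2-r^2)^{(d-3)/2}$ on $(-R,R)$, and mixtures of these are unimodal with mode $0$.

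The displacement interpolation bound used in~\cite{PS} does not extend to unimodal weights. For $f=2\cdot\mathbf 1_{[1/2,1)}$ and $g=\mathbf 1_{[1,2)}$, the weight $w=f+g$ is unimodal. The displacement midpoint has density $4/3$ on $[3/4,3/2)$, which exceeds $w$ on $[1,3/2)$.
\end{remark}

\appendix
\section{On the wording of the boundary condition}\label{app}

This appendix justifies the two claims of Remark~\ref{rmk:boundary}. Throughout, $\lambda$ is the uniform probability measure on $\Omega$.

\begin{remark}[Convex domains]
Let $\Omega$ be convex. Projections depend narrowly continuously on $\theta$, so \eqref{cond} holds for every $\theta$. Hence $\mu(P)\leq b\lambda(P)$ for every closed half-space $P$, and $\mu$ is concentrated on $\overline\Omega$.

Let $A_\eps$ be the union of the caps $\overline\Omega\cap P$ of volume at most $\eps$. These sets decrease to $\partial\Omega$ as $\eps\searrow0$. The cap covering theorem of B\'ar\'any and Larman~\cite{BaLa} says that, for small $\eps$, finitely many caps of total volume at most $C(d)|A_\eps|$ cover $A_\eps$. Thus $\mu(\partial\Omega)\leq bC(d)|A_\eps|/|\Omega|\to0$. So $\mu(\Omega)=1$, and likewise $\nu(\Omega)=1$.
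\end{remark}

\begin{example}[Measures that differ outside a nonconvex domain]
Let
\[
\Omega=\{x\in\R^2:\;1-|x_1|<x_2<2(1-|x_1|)\}.
\]
For $0<\eps<1/10$, let $\sigma$ be the uniform probability measure on $[-\frac12,\frac12]\times[\eps,2\eps]$, and let $\tau$ be its translate by $(0,\eps)$. Both are supported in $Q=[-\frac12,\frac12]\times[\eps,3\eps]$. This rectangle is disjoint from $\Omega$ and lies in its open convex hull, which has the same projections as $\Omega$. As in Step 3$^\circ$, $\rho$ has a positive lower bound on the lines meeting $Q$. So for small $\eta=\eta(\eps)>0$ the measures
\[
\mu=(1-\eta)\lambda+\eta\sigma,\qquad\nu=(1-\eta)\lambda+\eta\tau
\]
satisfy \eqref{cond} with $a=\frac12$ and $b=2$. They agree on all of $\Omega$.

Put $H^\theta=F^\theta-G^\theta$. Then $|H^\theta(r)|/\eta$ is the $\hat\sigma^\theta$-mass of the interval between $r-\eps\theta_2$ and $r$, and $\hat\sigma^\theta$ has density at most $1/|\theta_1|$. Hence
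\[
\|H^\theta\|_{L^1}=\eta\eps|\theta_2|,\qquad\|H^\theta\|_{L^\infty}\leq\eta\min\{1,\eps/|\theta_1|\}.
\]
By dominated convergence, $E_1^2=o(\eta^2\eps)$ as $\eps\searrow0$.

Now let $|\theta_1|\leq\eps$. The function $H^\theta$ vanishes outside the projection $J$ of $Q$, and $|J|\leq3\eps$. By the Cauchy--Schwarz inequality, $\|H^\theta\|_{L^2}^2\geq\eta^2\eps/4$. For $r\in J$, the line $\{x\cdot\theta=r\}$ has slope at most $2\eps$ in absolute value, so it meets $\Omega$ only where $1-|x_1|<x_2\leq6\eps$. Thus $f^\theta,g^\theta\leq2\rho^\theta\leq C_0\eps$ on $J$, with $C_0$ absolute.

The proof of Lemma~\ref{lem:1d}(ii) uses the density bounds only on $\{F\neq G\}$, so it gives $W^2(\hat\mu^\theta,\hat\nu^\theta)\geq\eta^2/(4C_0)$. These directions make up a fraction at least $\eps/2$ of the circle, whence $SW^2(\mu,\nu)\geq\eta^2\eps/(8C_0)$. By \eqref{eq:plancherel},
\[
SW(\mu,\nu)\big/\|\mu-\nu\|_{\dot H^{-3/2}(\R^2)}\longrightarrow\infty\qquad\text{as }\eps\searrow0 .
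\]
\end{example}

\end{document}
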